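# Conditional Lipschitz continuity on trees: a short proof, one edge at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main technical theorem of Slivkins, Radlinski and Gollapudi on ranked bandits concerns a Bayesian network on a document tree. It says that nearby documents rarely differ in relevance, even after any set of documents has been found irrelevant. We give a one-page proof from first principles. The proof replaces their bound $3D_\mu$, which is at least six times the tree distance $D$ and grows as click probabilities shrink, by $3D$. This constant is optimal. We also correct the statement: it omits a restriction on mutation probabilities that the original proof uses, and it is false without some such restriction. We use a weaker restriction than the original proof does.

## 1 Introduction

A user reaches a low position in a list of search results only after skipping the documents above it. Similarity between documents therefore helps at that position only if it survives conditioning on the skips. Slivkins, Radlinski and Gollapudi (2013), henceforth SRG, build their bandit model on this property. Their *expressiveness theorem* (SRG, Section 4.1) shows that a large family of tree-structured user distributions has it.

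Their proof studies all mutations on the path between two documents at once. It bounds the probability of a mutation through the smallest click probability on the path. It then controls the conditioning by separate inductions for skipped documents inside and outside a subtree. The second induction needs a Bayes inversion and a conditional variant of the first.

**Our contributions.** We treat a single edge and sample the network outward from that edge. All skipped documents are then downstream, so one monotone coupling replaces both inductions and their auxiliary claims. The coupling shows that conditioning at most doubles the probability that the ends of the edge disagree. Two lines of algebra and a union bound finish the proof, with no appeal to a correlation inequality or to any lemma of SRG.

The conclusion is stronger than the original one. The hypotheses are the printed ones together with $q_0+q_1\le1$, where $q_0,q_1$ are the mutation probabilities on an edge. SRG's proof uses the stronger condition $\max(q_0,q_1)\le\frac12$. A tree with four nodes refutes the statement if neither condition is imposed.

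**Map of the paper.** Section 2 credits the ingredients and Section 3 defines the model. Section 4 states the theorem and shows that it is sharp. The whole proof is in Section 5.

## 2 Related work on Markov models on trees

**Ranked bandits.** SRG combine the ranked bandits of Radlinski et al. (2008) with the Lipschitz bandits of Kleinberg et al. (2008). Theirs is the only earlier proof of the expressiveness theorem that we know of. We keep its guiding idea, that a zero at a node makes it more likely that a given set of documents is all zero. We also reuse its expression for the unconditional disagreement probability on an edge.

**Positive dependence.** Steel and Faller (2008) prove log-supermodularity for two-state Markov processes on trees whose transition matrices have nonnegative determinants. This determinant condition is exactly $q_0+q_1\le 1$. The monotonicity we need could be derived from their result and the inequality of Fortuin et al. (1971). The direct argument below needs neither.

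**Re-rooting and coupling.** Both of our tools are standard. Moving the root of a Markov model is common in phylogenetics (e.g., Allman et al., 2012). Monotone coupling is classical (e.g., Kamae et al., 1977), and Ding et al. (2009) use it for spins propagating along a tree. Our contribution is to apply these tools at an edge and obtain the sharp estimate there.

## 3 Problem formalization: relevance on a tree

**Metric and click probabilities.** Fix a finite rooted tree with positive edge lengths, node set $V$, root $r$ and path metric $D$. Its leaves form the set $X$ of documents. A function $\mu$ is *L-continuous* if $|\mu(x)-\mu(y)|\le D(x,y)$ throughout its domain.

The input is an L-continuous function $\mu:X\to[\alpha,\frac12]$, where $\alpha>0$. As in SRG, we fix an L-continuous extension $\mu:V\to[\alpha,\frac12]$. Any such extension may be used. One is given by the formula of McShane (1934),
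$$v\mapsto\min\Big\{\tfrac12,\ \min_{x\in X}\big(\mu(x)+D(x,v)\big)\Big\}.$$
Indeed, this is a minimum of L-continuous functions, it lies in $[\alpha,\frac12]$, and it agrees with $\mu$ on $X$.

**Bayesian tree network.** A random relevance vector $\pi:V\to\{0,1\}$ is generated from the root down, with fresh randomness at each node. The root receives $1$ with probability $\mu(r)$. A node $u$ whose parent has bit $b$ receives $1-b$ with probability $q_b(u)$, and $b$ otherwise. For each child $u$ of a node $v$, SRG require
$$\mu(u)=(1-\mu(v))\,q_0(u)+\mu(v)\,(1-q_1(u)),\tag{1}$$
$$q_0(u)+q_1(u)\le D(u,v)/\mu(v).\tag{2}$$

**Document similarity.** Let $Z_S$ be the event that $\pi$ vanishes on the set $S$. The network is *conditionally L-correlated* with respect to a function $D'$ if
$$\Pr[\pi(x)\ne\pi(y)\mid Z_S]\le D'(x,y)\qquad\text{for all }x,y\in X,\ S\subset X.$$

## 4 Expressiveness of the model

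SRG's theorem asserts that the network has pointwise mean $\mu$ and is conditionally L-correlated with respect to $3D_\mu$, where
$$D_\mu(x,y)=D(x,y)\,\min\Big(\frac1\alpha,\ \frac{3}{\mu(x)+\mu(y)}\Big).$$
Their proof (SRG, Section 10) also uses $\max(q_0(u),q_1(u))\le\frac12$. This bound is presented there as a weakening of the hypotheses, but it does not follow from them on long edges. In its place we assume only
$$q_0(u)+q_1(u)\le1\qquad\text{for each }u\ne r.\tag{3}$$
Condition (3) follows from (2) whenever $D(u,v)\le\mu(v)$. It also holds for the explicit construction in SRG's experiments, where one of $q_0(u),q_1(u)$ is always zero.

**Theorem 1.** *Let $\mu:V\to(0,\frac12]$ be L-continuous, and let $q_0,q_1:V\to[0,1]$ satisfy (1)–(3). Then $\pi$ has pointwise mean $\mu$. Moreover, for all $x,y\in V$ and $S\subset V$, we have $\Pr[Z_S]>0$ and*
$$\Pr[\pi(x)\ne\pi(y)\mid Z_S]\le3\,D(x,y).$$

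*Remark.* Since $\alpha\le\frac12$ and $\mu(x)+\mu(y)\le1$, we have $D_\mu\ge2D$. Thus Theorem 1 implies the bound $3D_\mu$. Because $D$ is a metric, it also implies SRG's refinement in which $D_\mu$ is replaced by its shortest-paths closure.

The next two examples show that the theorem is sharp. The proof does not depend on them.

### 4.1 Condition (3) cannot be dropped

Take a star with root $r$ and leaves $x,y,s_1,\dots,s_n$, and let $\mu\equiv\alpha=\frac12$. The edges to $x$ and $y$ have length $\varepsilon\in(0,\frac1{13})$ and $q_0=q_1=\varepsilon$. The other edges have length $1$ and $q_0=q_1=\theta\in(\frac12,1]$. Conditions (1) and (2) hold. For $S=\{y,s_1,\dots,s_n\}$,
$$\Pr[Z_S\mid\pi(r)=1]=\varepsilon\,\theta^n,\qquad \Pr[Z_S\mid\pi(r)=0]=(1-\varepsilon)(1-\theta)^n.$$
If $n=1$ and $\theta=1$, then $Z_S$ forces $\pi(r)=1$ and $\pi(y)=0$. Hence
$$\Pr[\pi(x)\ne\pi(y)\mid Z_S]=1-\varepsilon>12\,\varepsilon=3D_\mu(x,y).$$
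So the printed statement, which assumes only (1) and (2), is false. For any $\theta>\frac12$, the same conditional probability tends to $1-\varepsilon$ as $n\to\infty$. Therefore the threshold $1$ in (3) cannot be raised either.

### 4.2 The constant 3 is optimal

Let $0<m\le\frac14$, and take a root with $\mu(r)=m$ and two leaves $x,y$. The edge to $x$ has length $m^2$, with $q_0=q_1=0$ and $\mu(x)=m$. The edge to $y$ has length $m$, with $q_0=2m$, $q_1=1-2m$ and $\mu(y)=2m$. All hypotheses of Theorem 1 hold, and
$$\frac{\Pr[\pi(x)\ne\pi(y)]}{D(x,y)}=\frac{3m-4m^2}{m+m^2}\longrightarrow3\qquad\text{as }m\to0.$$

## 5 Proof of Theorem 1 (expressiveness of the model)

The pointwise mean is $\mu$ by (1), applied from the root down. By (1) and (3),
$$\tfrac12\ge\mu(u)=q_0(u)+\mu(v)\big(1-q_0(u)-q_1(u)\big)\ge q_0(u).$$
So the all-zero vector has positive probability, and $\Pr[Z_S]>0$.

**What we need to prove.** If $\pi(x)\ne\pi(y)$, then the ends of some edge on the path from $x$ to $y$ disagree. The lengths of the edges on this path sum to $D(x,y)$. By the union bound, it is enough to prove the inequality for a node $v$ and its child $u$.

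**Notation.** Fix such a pair and the set $S$. Put $m=\mu(v)$, $d=D(u,v)$ and $q_b=q_b(u)$, and define the events
$$\Delta=\{\pi(u)\ne\pi(v)\},\qquad O=\{\pi(u)=\pi(v)=0\}.$$
We will show that $Z_S$ is no more likely under $\Delta$ than under $O$, in the form
$$\Pr[\Delta\cap Z_S]\;\Pr[O]\ \le\ \Pr[\Delta]\;\Pr[O\cap Z_S].\tag{4}$$

### 5.1 Using Equation (4) to prove Theorem 1

Let $p=\Pr[\Delta]$ and $\delta=\Pr[\Delta\mid Z_S]$. Since $\Delta$ and $O$ are disjoint, dividing (4) by $\Pr[Z_S]$ gives $\delta\Pr[O]\le p\,(1-\delta)$. Since $\Delta\cup O$ contains the event $\{\pi(v)=0\}$, it follows that
$$(1-m)\,\delta\le(p+\Pr[O])\,\delta\le p.\tag{5}$$
Condition (2) says that $m(q_0+q_1)\le d$. Using also (1), L-continuity and $m\le\frac12$, we get
$$
\begin{aligned}
q_0&=\mu(u)-\mu(v)+m(q_0+q_1)\le2d,\\
p&=m(q_0+q_1)+(1-2m)\,q_0\le(3-4m)\,d\le3(1-m)\,d.
\end{aligned}
$$
By (5), $\delta\le3d$, as required.

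### 5.2 Proof of Equation (4)

**The network can be rooted anywhere.** For $\sigma\in\{0,1\}^V$, let $P_w$ be the probability that $\pi$ agrees with $\sigma$ at $w$, and let $P_{ww'}$ be the probability that it does so at both $w$ and $w'$. Note that $P_w>0$. Direct the edges away from $r$. Each node other than $r$ is entered by exactly one edge, so
$$\Pr[\pi=\sigma]\;=\;P_r\prod_{w\to w'}\frac{P_{ww'}}{P_w}\;=\;\prod_{w\in V}P_w\prod_{\text{edges }ww'}\frac{P_{ww'}}{P_wP_{w'}}.$$
The last expression does not depend on the root. Hence the middle expression is valid for every choice of root. In particular, we may sample $\pi$ outward from $v$, using the transition probabilities
$$k_{ww'}(b)=\Pr[\pi(w')=1\mid\pi(w)=b].$$

**Transitions are monotone in both directions.** For adjacent nodes $w,w'$,
$$\operatorname{Cov}(\pi(w),\pi(w'))=\mu(w)\,(1-\mu(w))\,\big(k_{ww'}(1)-k_{ww'}(0)\big).$$
When $w'$ is a child of $w$, the last factor is $1-q_0(w')-q_1(w')$, which is nonnegative by (3). Covariance is symmetric, so $k_{ww'}(0)\le k_{ww'}(1)$ for both orientations of every edge.

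**Sampling outward from the edge.** Draw the pair $(\pi(v),\pi(u))$ from its joint distribution. Independently, draw i.i.d. uniform variables $U_{w'}\in[0,1]$ for all other nodes $w'$. Moving away from the edge $uv$, at each step $w\to w'$ set
$$\pi(w')=1\quad\text{if and only if}\quad U_{w'}<k_{ww'}(\pi(w)).$$
For fixed $U$, each step is nondecreasing in its input bit. So every bit of $\pi$ is a nondecreasing function of the starting pair.

Let $G$ be the event that these same variables $U$, started from the pair $(0,0)$, would produce zeros throughout $S$. Monotonicity gives $Z_S\subset G$, and by definition $O\cap Z_S=O\cap G$. As $G$ depends only on $U$, it is independent of the starting pair. Therefore
$$\Pr[\Delta\cap Z_S]\le\Pr[\Delta]\,\Pr[G],\qquad\Pr[O\cap Z_S]=\Pr[O]\,\Pr[G].$$
These two relations give (4), which completes the proof of Theorem 1. ∎

## 6 Further directions

Theorem 1 settles the constant for tree metrics. SRG also treat general metrics, by mixing networks over random tree embeddings. Conditioning on $Z_S$ changes the weights in such a mixture, so a bound on expected stretch does not transfer by averaging alone, and we make no claim about that extension. It would be interesting to determine the best factor achievable for an arbitrary finite metric.
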